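# How Far Must a Conservation Law Break? Sharp Bounds for Architecture-Blind Optimizers on Diagonal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetries of a neural network give conservation laws for gradient flow. Kunin et al. (2021) computed how stochastic gradient descent (SGD) breaks these laws, and we ask how much of the breaking another optimizer could avoid. We allow any randomized first-order algorithm, with unlimited memory, that sees the parameters in a random orthonormal basis and queries each of $N$ i.i.d. samples at most $K$ times. For a two-layer diagonal linear network of polynomial width, we construct data on which reaching a constant margin with bounded effective weights breaks the neurons' rescale laws by $\Omega(N^{1-2K})$ for odd $K$ and by $\Omega(N^{1/2-2K})$ for even $K$. Both rates are attained under the linear loss, the second when the features have unit second moment. In this setting SGD is therefore optimal for $K=1$, and parity decides whether drift can be cancelled across samples for larger $K$. For general smooth architectures, $K$ gradients per step reduce the breaking of all quadratic laws from order $\eta^2$ to order $\eta^{2K}$ per step. A sparse dataset shows that this order is optimal among linear-span methods.

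## 1 Introduction

In mechanics, a simulation that loses angular momentum is usually blamed on the integrator. Deep learning has a similar effect. Kunin et al. (2021) showed that scale and rescale symmetries make gradient flow conserve quadratic forms $Q(\theta)=\langle\theta,A\theta\rangle$, whereas $N$ steps of SGD with learning rate $\eta$ and no weight decay give

$$Q(\theta^{(N)})-Q(\theta^{(0)})=\eta^2\sum_{n<N}\langle g^{(n)},Ag^{(n)}\rangle .\tag{1}$$

Over a fixed training time $\eta N$, the drift has order $1/N$. An optimizer that knows the architecture can undo it by rescaling neurons. *How much of the drift is forced on an optimizer that learns from gradients without being told where the symmetry is?*

Analyzing one update rule at a time cannot answer this. An optimizer could store every gradient, return to old samples, and use one sample to repair the error made on another. We prove lower bounds that allow all of these strategies, and construct optimizers that meet them. Our contributions are:

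1. We reduce every architecture-blind optimizer on a two-layer diagonal network to polynomials of low degree in each sample (section 3).
2. We prove a lower bound on its breaking, for i.i.d. data, polynomial width and bounded effective weights (section 4).
3. We match this bound under the linear loss, assuming normalized features when $K$ is even (section 5).
4. We extend equation (1) to a method with breaking of order $\eta^{2K}$ on every smooth architecture, and show that no linear-span method improves this order in general (section 6).

In the setting of items 2 and 3, at a small constant margin, the optimal rates begin as follows.

| Queries per sample | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Least possible breaking | $N^{-1}$ | $N^{-7/2}$ | $N^{-5}$ | $N^{-15/2}$ | $N^{-9}$ |

## 2 Related work

**Conservation laws of learning.** The rescale law appears in Du et al. (2018). Kunin et al. (2021) derived it from symmetry, together with its broken form under finite steps, weight decay and momentum. Marcotte et al. (2023, 2024) classified the laws of gradient and momentum flows for shallow networks. Marcotte et al. (2025) bounded the drift of SGD by $O(N\eta^2)$. Yi & You (2026) determined, for several deep architectures, which laws survive gradient steps, heavy ball and Nesterov momentum exactly. These results concern specified update rules. Ours bound the size of the drift over all blind rules.

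**Nearly conservative integrators.** Certain implicit Runge–Kutta methods preserve all quadratic invariants (Cooper, 1987), and explicit ones can do so approximately (Aubry & Chartier, 1998; Stepanov, 2023). The closest barrier we know is due to Liu & Brio (2024): on linear conservative systems, an explicit $K$-stage method of even order $p$ conserves energy to order at most $2K-p+1$. Such a barrier concerns one fixed scheme applied to one vector field. It leaves open whether errors can cancel between samples, which is our main subject.

Our constructions use the polynomials of Butterworth (1930) and a two-copy splitting (Pihajoki, 2015; McLachlan, 2023; Blanes & Escorihuela-Tomàs, 2026). The step sizes in section 6 are the pulse intervals of Uhrig (2007), and their analysis adapts the Fourier argument of Yang & Liu (2008).

**Oracle lower bounds.** Hiding coordinates by a rotation goes back to Nemirovski & Yudin (1983). Our Lemma 1 is a simple relative of the block Krylov reduction of Chewi et al. (2023). The integration by parts in appendix B is the one behind the van Trees inequality (Gill & Levit, 1995).

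## 3 Blind Optimizers Compute Low-Degree Polynomials of the Data

**Network.** Consider the diagonal network of width $W$,

$$f(\theta;x)=\sum_{i=1}^W u_iv_ix_i,\qquad \theta=(u,v),$$

initialized at $\theta_0=(\mathbf 1,0)$. Labels are absorbed into the inputs $x_1,\dots,x_N\in\mathbb R^W$. The loss $\ell_n$ of sample $n$ is any differentiable function of $f(\theta;x_n)$. Its gradient is then a multiple of

$$H_n\theta:=(x_n\odot v,\;x_n\odot u).$$

The *linear loss* is $\ell_n=-f(\theta;x_n)$, with gradient $-H_n\theta$.

**Progress and breaking.** Each neuron has a rescale symmetry, so gradient flow keeps $u_i^2-v_i^2=1$. For a data distribution with feature means $\mu_i$, define the margin and the breaking by

$$\gamma(\theta)=\frac1W\sum_i\mu_iu_iv_i,\qquad \Delta(\theta)=\Big(\frac1W\sum_i(u_i^2-v_i^2-1)^4\Big)^{1/4}.$$

The margin is the decrease per neuron of the population linear loss. A lower bound on $\Delta$ also applies to the worst neuron. We call $u_iv_i$ the *effective weights*, and we call the distribution *normalized* if every feature has second moment one.

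**Blind optimizers.** Let $U$ be a Haar-distributed orthogonal matrix on $\mathbb R^{2W}$. A *blind optimizer* is any measurable, possibly randomized, algorithm with the following access.

- It receives $U\theta_0$. It may also be told the data and their distribution, but not $U$.
- For $j=1,\dots,M$, it chooses a sample $n_j$ and a point $U\theta_j$, and receives $\ell_{n_j}(\theta_j)$ and $U\nabla\ell_{n_j}(\theta_j)$.
- It returns a point $U\theta_{M+1}$. We call $\theta_{M+1}$ its output.

This class contains all *span methods*, whose queries and output are linear combinations of $\theta_0$ and earlier gradients. Examples are SGD with weight decay, momentum, iterate averaging, Runge–Kutta methods and L-BFGS. It excludes methods that use the native coordinates, such as Adam as usually run.

**Lemma 1. Blindness adds only random directions.** *For every blind optimizer there are standard Gaussian vectors $\xi_1,\dots,\xi_{M+1}$, independent of one another and of the data and their distribution, such that almost surely*

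$$\theta_j\in\operatorname{span}\{\theta_0,\ H_{n_k}\theta_k\ (k<j),\ \xi_k\ (k\le j)\}\qquad(1\le j\le M+1).\tag{2}$$

The proof is in appendix A.

**Polynomial structure.** Put $p=u+v$ and $q=u-v$, so that

$$u_i^2-v_i^2=p_iq_i,\qquad u_iv_i=(p_i^2-q_i^2)/4 .$$

Let $a=(a_1,\dots,a_N)$ list the features that one neuron sees in the $N$ samples. The map $H_n$ multiplies that neuron's $p$ by $a_n$ and its $q$ by $-a_n$.

Now fix the query order and the coefficients in (2). By induction, the output values $p,q$ are polynomials in $a$ and the neuron's coordinates of the $\xi_k$. The same two polynomials describe every neuron, and *their degree in $a_n$ is at most the number of queries to sample $n$*.

## 4 Sampling Noise Forces the Laws to Break

**Theorem 1. Unavoidable breaking.** *For each $K\ge1$ there are $c>0$ and $N_0$ with the following property. For $N\ge N_0$ and $W\ge N^{40K}$, there is a random product distribution on $[-2,2]^W$, normalized if $K\ge2$, from which we draw $N$ i.i.d. samples. Let any blind optimizer query each sample at most $K$ times. With probability at least $1-e^{-N}$, if its output has $\max_i|u_iv_i|\le1$ and margin $\gamma\ge1/N$, then*

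$$\Delta\ \ge\ \begin{cases}c\,N\,(\gamma/N)^{2K},&K\text{ odd},\\[2pt] c\,\sqrt N\,(\gamma/N)^{2K},&K\text{ even}.\end{cases}$$

The probability is over the distribution, the samples, $U$ and the optimizer. The ratio $\gamma/N$ plays the role of a learning rate, so the bound for $K=1$ has the order of equation (1).

The proof varies one feature $a_n$ at a time. Then $p$ and $q$ are polynomials of degree at most $K$ whose product is nearly one. If they depend appreciably on $a_n$, the coefficient of $a_n^{2K}$ in $pq$ cannot be small. For odd $K$ this coefficient must also be *negative*, because a real polynomial of odd degree has a real root.

We then compare neurons whose features agree in their first $2K-1$ moments and differ in the next. This comparison adds up the $N$ leading coefficients, and their common sign prevents cancellation. For even $K$ we add up their squares instead. Appendix B gives the full proof.

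## 5 Parity Decides Whether the Drift Can Be Cancelled

**Using each sample separately.** Let $\kappa=\sin(\pi/2K)$, and define the Butterworth polynomial

$$B_K(z)=\prod_{k=1}^K\big(1+\kappa\, e^{\mathrm i\pi(2k-K-1)/2K}z\big).$$

Pairing conjugate factors shows that its coefficients are positive. The $K$ phases sum to $1/\kappa$, and their squares are the $K$th roots of $(-1)^{K+1}$. Hence

$$B_K(z)=1+z+O(z^2),\qquad B_K(z)B_K(-z)=1+(-1)^K(\kappa z)^{2K}.\tag{3}$$

Under the linear loss, $K$ queries implement the update

$$\theta\leftarrow B_K(\eta H_n)\theta .\tag{4}$$

For $K=1$ this is SGD.

**Repairing one sample with two others.** For even $K$, update (4) never decreases $p_iq_i$ from a positive value. To offset its drift, we take the samples in disjoint triples $(l,l',l'')$ and apply

$$\theta\leftarrow\big(I+(\kappa\eta)^KH_{l''}H_{l'}^K\big)B_K(\eta H_l)\,\theta .\tag{5}$$

The added factor multiplies $pq$ by $1-(\kappa\eta)^{2K}a_{l'}^{2K}a_{l''}^2$. For normalized features, this cancels the leading drift in expectation at every neuron.

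**Theorem 2. Matching optimizers.** *Fix $K\ge1$ and $L,S>0$. There are $C,\gamma_0,N_0>0$ such that the following holds for the linear loss, $N\ge N_0$ and $0<\gamma\le\gamma_0$. Take $N$ i.i.d. samples from any distribution on $[-L,L]^W$ with $W^{-1}\sum_i\mu_i^2\ge S$. For a suitable $\eta$, with probability at least $0.99$, one pass of (4) has $\max_i|u_iv_i|\le1$, margin at least $\gamma$, and*

$$\Delta\le C\,N(\gamma/N)^{2K}.$$

*If $K$ is even and the distribution is normalized, one pass of (5) has the same guarantees with*

$$\Delta\le C\sqrt N(\gamma/N)^{2K}.$$

See appendix C for the proof. With probability tending to one, the distributions of Theorem 1 satisfy these hypotheses with $L$ and $S$ depending only on $K$. Both lower bounds are therefore sharp.

**Removing the noise.** Suppose all samples equal one vector $x\in[-L,L]^W$. The output $B_N(tH_1)\theta_0$ then needs only one query per sample. Its margin is at least $tW^{-1}|x|^2$, by positivity of the coefficients. By (3), its breaking is at most $(\pi tL/2N)^{2N}$. The polynomial rates of Theorem 1 thus come from variation between samples. A finite number of steps alone does not force them.

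## 6 Order $2K$ Is Attainable on Every Smooth Architecture

Now let $g$ be the minibatch gradient of an arbitrary network. Each translation, scale or rescale symmetry of Kunin et al. (2021) gives an identity

$$\langle g(z),Az+b\rangle=0\quad\text{for all }z,\tag{6}$$

with $A$ symmetric. The associated law is $Q(\theta)=\langle\theta,A\theta\rangle+2\langle b,\theta\rangle$.

**Two copies of the weights.** Put $\tau_j=\cos\frac{(j-1)\pi}K-\cos\frac{j\pi}K$. Starting from $z_{-1}=z_0=\theta$, compute

$$z_j=z_{j-2}-\eta\tau_j\,g(z_{j-1})\quad(1\le j\le K),\qquad \theta^+=\frac{z_K+z_{K-1}}2 .\tag{7}$$

For $K=1$ this is SGD, and for $K=2$ it is Heun's method. The case $K=3$ is studied by McLachlan (2023).

**Theorem 3. Exact dynamics with $K$ gradients.** *Let $d=(z_K-z_{K-1})/2$. Every law satisfying (6) obeys*

$$Q(\theta^+)=Q(\theta)+\langle d,Ad\rangle .$$

*Suppose also that $\eta\le1$, and that on the ball of radius $2\eta L$ about $\theta$ the field $g$ is $C^{K-1}$, with $g$ and these derivatives bounded by $L$. Then $|d|\le C(K,L)\,\eta^K$, in any dimension.*

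Under these bounds, $N$ steps break each law by $O(\|A\|N\eta^{2K})$. The identity also holds for ReLU networks, but the estimate on $d$ requires the stated smoothness. The proof is in appendix D.

**Sparse data prevent cancellation.** The extra factor $\sqrt N$ gained by (5) is not available on every dataset.

**Theorem 4. Optimality for every $K$.** *For all $K,N\ge1$ there are a diagonal network of width $N(2KN+1)$, an initialization and $N$ samples with the following property. Let $0<\eta\le1$. If a span method makes at most $KN$ queries in total and reaches $f(\theta;x_n)\ge\eta/2$ for every $n$, then it breaks some rescale law by at least*

$$N\Big(\frac{\eta}{10K}\Big)^{2K}.$$

*Under the linear loss, one pass of (4) reaches this target, and the absolute changes of all neuron laws sum to at most $N(\pi\eta/2K)^{2K}$.*

The two bounds differ by an absolute factor in the learning rate, uniformly in $K$. Under the linear loss and for $\eta\le1/4$, one pass of (7) on this dataset satisfies the hypotheses of Theorem 3 with $L=2$. See appendix E for the construction.

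## 7 Conclusion

The drift found by Kunin et al. has the smallest order that a blind optimizer can guarantee with one gradient per sample. More gradients per sample reduce it. On wide diagonal networks with the linear loss and normalized i.i.d. features, we determined the optimal order for every $K\ge2$, and it depends on the parity of $K$.

We have not optimized the width in Theorem 1. For even $K$ and features that are not normalized, our bounds on $\Delta$ differ by a factor $\sqrt N$. The best rate for nonsmooth networks also remains open.

## A Reducing Blind Optimizers to Span Methods

We prove Lemma 1. Condition on the distribution, the samples and the optimizer's random seed. Write $g_k=\nabla\ell_{n_k}(\theta_k)$ and

$$V_j=\operatorname{span}\{\theta_0,\theta_k,g_k:k<j\}.$$

Let $\mathcal F_j$ be generated by these vectors, their images under $U$, and $\xi_1,\dots,\xi_{j-1}$. We show inductively that, given $\mathcal F_j$, the map $U$ is uniform among orthogonal maps with the known restriction to $V_j$. This holds for $j=1$.

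The next point $y=U\theta_j$ is $\mathcal F_j$-measurable. Split it as $y=y'+y''$, with $y'\in UV_j$ and $y''\perp UV_j$.

- If $y''=0$, let $\xi_j$ be an independent standard Gaussian vector.
- Otherwise, $e=U^\top y''/|y''|$ is conditionally uniform on the unit sphere of $V_j^\perp$. Put $\xi_j=\chi e+\xi'$. Here $\chi$ is an independent chi variable with $\dim V_j^\perp$ degrees of freedom, and $\xi'$ is an independent standard Gaussian vector in $V_j$.

In both cases $\xi_j$ is standard Gaussian given $\mathcal F_j$, and $\theta_j\in V_j+\mathbb R\xi_j$.

Passing to $\mathcal F_{j+1}$ reveals the preimage of the known vector $y$, then the image of the known vector $g_j$, and some independent randomness. Each of these leaves $U$ uniform on the remaining orthogonal complement, which completes the induction.

The conditional law of each $\xi_j$ is fixed, so the asserted independence holds. Since $g_k$ is a multiple of $H_{n_k}\theta_k$, the inclusions $\theta_j\in V_j+\mathbb R\xi_j$ give (2). ∎

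## B Deriving the Lower Bound

In this appendix, constants $c,C$ depend only on $K$. Put $m=1$ for odd $K$ and $m=2$ for even $K$. Let $\beta=2K/(2K-1)$, so that $m\beta\le4$. Write $[t]=\max(-1,\min(t,1))$.

### B.1 The data

Let $Z$ be a symmetric set of $4K+1$ equally spaced points, scaled so that its uniform law $\nu$ has second moment one. Then $0\in Z\subset[-2,2]$. Let $h_0,\dots,h_{4K}$ be the orthonormal polynomials of $\nu$, with positive leading coefficients. In particular $h_1(z)=z$. Define

$$\nu_{\mu,s}(z)=\nu(z)\big(1+\mu h_1(z)+s\,h_{2Km}(z)\big),\qquad |\mu|,|s|\le b,$$

where $b=b(K)\in(0,1]$ is small enough that $\nu_{\mu,s}\ge\nu/2$. This is a probability law with mean $\mu$. If $K\ge2$, its second moment is one, by symmetry of $\nu$ and orthogonality of $h_{2Km}$ to $z^2$.

Independently for each neuron, draw $\mu$ uniformly from $[-b,b]$, and draw $s$ independently with density

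$$\rho(s)=b^{-1}\cos^2(\pi s/2b),\qquad |s|\le b.$$

The data distribution is $\bigotimes_i\nu_{\mu_i,s_i}$. Note that $W^{-1}\sum_i\mu_i^2\to b^2/3$ in probability, as used in section 5.

A neuron is described by $\omega=(\mu,s,a,\xi)$, where $a\sim\nu_{\mu,s}^{\otimes N}$ and $\xi$ collects its Gaussian coordinates from Lemma 1. These descriptions are i.i.d. across neurons. Let $\mathbb E$ denote expectation over one $\omega$, and $\mathbb E_{\mu,s}$ the expectation given $(\mu,s)$.

### B.2 Varying one sample

**Lemma 2.** *There is $r_0\in(0,1/2]$, depending only on $K$, with the following property. Let $p,q$ be real polynomials in one variable of degree at most $K$, with $r:=\max_Z|pq-1|\le r_0$. Let $T$ be the coefficient of $z^{2K}$ in $pq$. Let $D$ be the maximum minus the minimum of $[(p^2-q^2)/4]$ on $Z$. Then*

$$D^{2Km}\le C_1(-T)^m+C_2\,r^{m\beta}$$

*for positive constants $C_1,C_2$ depending only on $K$.*

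*Proof.* The coefficients of $pq-1$ are $O(r)$ by interpolation on $Z$, and $p(0)q(0)\in[1/2,2]$. Write

$$\frac{p(z)q(z)}{p(0)q(0)}=1+\sum_{j=1}^{2K}c_jz^j=\prod_{k=1}^{2K}(1-\zeta_kz),\qquad |c_j|\le Cr,$$

allowing $\zeta_k=0$. Each $\zeta_k$ solves $\zeta^{2K}+c_1\zeta^{2K-1}+\dots+c_{2K}=0$. For small $r_0$ this forces $|\zeta_k|\le1$, and therefore

$$|\zeta_k^{2K}+c_{2K}|\le Cr|\zeta_k| .\tag{8}$$

Let $\lambda=\max_k|\zeta_k|$. Young's inequality gives $Cr\lambda\le\lambda^{2K}/2+C'r^\beta$. Since $c_{2K}=T/(p(0)q(0))$, we obtain

$$\lambda^{2K}\le C|T|+Cr^\beta\le C'r .\tag{9}$$

*Bounding $D$.* On $Z$, both $p/p(0)$ and $q/q(0)$ are $1+O(\lambda)$. They lie in $[1/2,2]$ if $r_0$ is small. If $|p(0)|,|q(0)|\le8$, it follows that $D\le C\lambda$. If $|p(0)|>8$, then $p^2\ge16$ and $q^2\le1/4$ on $Z$, so $D=0$. The case $|q(0)|>8$ is symmetric. Thus $D\le C\lambda$ in all cases.

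*Even $K$.* Squaring the first inequality in (9) proves the lemma.

*Odd $K$.* If $T>0$, then $p$ has degree exactly $K$ and so has a real root. Hence some $\zeta_k$ is real, and (8) gives

$$c_{2K}\le\max_{t\ge0}\,(Crt-t^{2K})\le C'r^\beta .$$

It follows that $|T|\le-T+Cr^\beta$ for either sign of $T$. Substituting this in (9) proves the lemma. ∎

### B.3 Adding up the samples

**Lemma 3.** *Let $p,q$ be fixed real polynomials in $(a,\xi)$, of degree at most $K$ in each $a_n$. Put*

$$R=pq-1,\qquad w=[(p^2-q^2)/4],\qquad \delta=\big(\mathbb E\,[R]^4\big)^{1/4},\qquad\Gamma=\mathbb E(\mu w).$$

*If $\Gamma>0$, then $\delta\ge c\,N^{1/m}(\Gamma/N)^{2K}$.*

*Proof.* The *$n$th line* through $(a,\xi)$ is obtained by letting $a_n$ range over $Z$. Let $r_n,T_n,D_n$ be the quantities of Lemma 2 on this line, and let $G_n$ be the event $r_n\le r_0$.

Every point of $Z$ has conditional probability at least $1/(2|Z|)$. Hence $\mathbb E\min(r_n,1)^4\le C\delta^4$. By the inequalities of Markov and Hölder,

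$$\mathbb P(G_n^c)\le C\delta^4,\qquad \mathbb E\big(r_n^{m\beta}1_{G_n}\big)\le C\delta^{m\beta}.\tag{10}$$

For a bounded function $F(a,\xi)$, let $\langle F,h\rangle_n$ be its $\nu$-inner product with $h$ along the $n$th line. Differentiating the product law gives

$$\partial_s\mathbb E_{\mu,s}F=\sum_n\mathbb E_{\mu,s}\langle F,h_{2Km}\rangle_n,\qquad \partial_\mu\mathbb E_{\mu,s}F=\sum_n\mathbb E_{\mu,s}\langle F,h_1\rangle_n .\tag{11}$$

*Varying $s$.* Take $F=[R]^m$. Average the first identity in (11) over $(\mu,s)$ and integrate by parts in $s$. We have $\rho(\pm b)=0$ and $\int\rho'^2/\rho=\pi^2/b^2$, so Cauchy–Schwarz gives

$$\Big|\sum_n\mathbb E\langle F,h_{2Km}\rangle_n\Big|\le\frac\pi b\,(\mathbb EF^2)^{1/2}\le C\delta^m .$$

On $G_n$, the restriction of $F$ to the line is the polynomial $R^m$, of degree at most $2Km$. Its inner product with $h_{2Km}$ equals $T_n^m$ divided by the leading coefficient of $h_{2Km}$. Off $G_n$, the inner product has absolute value at most one. Therefore

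$$\Big|\sum_n\mathbb E\big(T_n^m1_{G_n}\big)\Big|\le C\delta^m+CN\delta^4 .$$

Apply Lemma 2 on $G_n$, and use $D_n\le2$ elsewhere. Together with (10) and $\delta^4\le\delta^{m\beta}$, this gives

$$\frac1N\sum_n\mathbb E D_n^{2Km}\le C\Big(\frac{\delta^m}N+\delta^{m\beta}\Big).\tag{12}$$

*Varying $\mu$.* Integration by parts in $\mu$ shows that

$$\Gamma=\mathbb E\Big(\frac{b^2-\mu^2}2\,\partial_\mu\mathbb E_{\mu,s}w\Big).$$

Since $h_1$ has mean zero and norm one, $|\langle w,h_1\rangle_n|\le D_n$. By (11), Hölder's inequality and (12),

$$\frac\Gamma N\le\frac1N\sum_n\mathbb ED_n\le C\Big(\frac{\delta^m}N\Big)^{1/(2Km)}+C\delta^{1/(2K-1)} .$$

Thus either $\delta\ge cN^{1/m}(\Gamma/N)^{2K}$ or $\delta\ge c(\Gamma/N)^{2K-1}$. The second alternative implies the first, because $\Gamma\le1$. ∎

### B.4 Passing to finite width

The optimizer's coefficients depend on the data, so we need an approximation that is uniform over them. We use two published facts.

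- **Warren's bound** (Goldberg & Jerrum, 1995). A family of $n\ge k$ real polynomials of degree at most $d$ in $k$ variables realizes at most $(8edn/k)^k$ sign vectors in $\{-,0,+\}^n$.
- **The Vapnik–Chervonenkis inequality** (Devroye et al., 1996, Theorem 12.5). Suppose a class of sets cuts out at most $\Pi$ subsets of any $W$ points. Then on $W$ i.i.d. points all empirical frequencies are within $\alpha$ of their probabilities, except with probability at most $8\Pi e^{-W\alpha^2/32}$.

*Proof of Theorem 1.* Pad the run to exactly $M=KN$ queries, with $K$ for each sample. There are at most $N^M$ query orders. For each order, (2) has $(M+1)(M+2)$ coefficients. At a fixed $\omega$, the outputs $p,q$ are polynomials of degree at most $M+1$ in these coefficients.

Consider the sets $\{\omega:R^4>t\}$ and $\{\omega:\mu w>t\}$, over all orders, coefficients and thresholds $t$. For a given order, membership of $\omega$ is determined by the signs of six polynomials in the coefficients and $t$:

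$$R^4-t,\qquad uv\pm1,\qquad \mu uv-t,\qquad\pm\mu-t .$$

Their degrees are at most $8(M+1)$. Warren's bound gives $\log\Pi\le CN^2\log W$.

Take $\alpha=N^{-17K}$. Since $W\ge N^{40K}$, we have $W\alpha^2\ge W^{3/20}$ and $N^2\le W^{1/20}$. For large $N$, all frequencies are therefore accurate to $\alpha$ with probability at least $1-e^{-N}$.

On this event, fix the order and coefficients that the optimizer used. Suppose that $|u_iv_i|\le1$ for all $i$ and that $\gamma\ge1/N$. Integrating over $t$ gives

$$\Gamma\ge\gamma-2\alpha\ge\gamma/2,\qquad \Delta^4\ge\delta^4-\alpha .$$

Lemma 3 yields $\delta\ge cN^{1/m}(\gamma/N)^{2K}\ge cN^{-4K}$. For large $N$ we thus have $\alpha\le\delta^4/2$, and so $\Delta\ge\delta/2$. ∎

## C Deriving the Matching Upper Bounds

We prove Theorem 2. Constants here depend on $K,L,S$. Let $N'$ be the number of updates, which is $N$ for (4) and $\lfloor N/3\rfloor$ for (5). Put $t=4\gamma/S$ and $\eta=t/N'$. Choosing $\gamma_0$ small makes $t$ small.

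**Margin.** Let $\bar x$ be the mean of the $N'$ samples to which $B_K$ is applied. By (3), and because $K\ge2$ in (5), both methods give

$$\log p_i=t\bar x_i+O(t^2/N),\qquad\log q_i=-t\bar x_i+O(t^2/N).$$

Thus $u_iv_i=t\bar x_i+O(t^2)$, which lies in $[-1,1]$ for small $t$.

The quantity $W^{-1}\langle\mu,\bar x\rangle$ is an average of $N'$ independent variables, each bounded by $L^2$ and with mean at least $S$. For large $N$, Hoeffding's inequality shows that it exceeds $S/2$ with probability at least $0.995$. The margin is then at least $tS/2-Ct^2\ge tS/4=\gamma$.

**Breaking under (4).** Put $\epsilon=(\kappa\eta)^{2K}$. By (3), each neuron ends with

$$pq=\prod_n\big(1+(-1)^K\epsilon a_n^{2K}\big)=1+O(N\epsilon).$$

This proves the first bound.

**Breaking under (5).** Each triple multiplies $pq$ by $(1+\epsilon a_l^{2K})(1-\epsilon a_{l'}^{2K}a_{l''}^2)$. Hence

$$\log(pq)=\epsilon\sum_{\text{triples}}\big(a_l^{2K}-a_{l'}^{2K}a_{l''}^2\big)+O(N\epsilon^2).$$

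The summands are independent and bounded. They have mean zero because $\mathbb Ea_{l''}^2=1$. The fourth moment of their sum is therefore $O(N^2)$.

Since $N\epsilon=O(1)$, the logarithm is bounded and the remainder is $O(\epsilon)$. It follows that $\mathbb E(pq-1)^4\le CN^2\epsilon^4$. Averaging over neurons and applying Markov's inequality gives $\Delta\le C\sqrt N\epsilon$ with probability at least $0.995$. ∎

## D Deriving the Dynamics on Smooth Architectures

We prove Theorem 3.

**The identity.** Define the symmetric function $\widetilde Q(x,y)=\langle x,Ay\rangle+\langle b,x+y\rangle$. By (6) and (7),

$$\widetilde Q(z_j,z_{j-1})-\widetilde Q(z_{j-1},z_{j-2})=-\eta\tau_j\langle g(z_{j-1}),Az_{j-1}+b\rangle=0 .$$

Therefore $Q(\theta)=\widetilde Q(\theta^++d,\theta^+-d)=Q(\theta^+)-\langle d,Ad\rangle$.

**Interpolating the steps.** Start two copies $X,Y$ at $\theta$. On the interval $\varphi\in[(j-1)\pi/K,j\pi/K]$, move $X$ if $j$ is odd and $Y$ if $j$ is even. The moving copy has velocity $-\eta\sin\varphi$ times the gradient at the resting copy. This reproduces (7).

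Put $\sigma(\varphi)=\operatorname{sign}\sin K\varphi$, $P=(X+Y)/2$ and $D=(X-Y)/2$. Then

$$P'=-\tfrac\eta2\sin\varphi\;g(P-\sigma D),\qquad D'=-\tfrac\eta2\,\sigma\sin\varphi\;g(P-\sigma D),$$

and $d=\pm D(\pi)$.

Let $P_n,D_n,G_n$ be the coefficients of $\eta^n$ in $P$, $D$ and $g(P-\sigma D)$. We have $P_0=\theta$ and $D_0=0$. For $n\le K-2$,

$$P_{n+1}(\varphi)=-\tfrac12\int_0^\varphi G_n(\psi)\sin\psi\,d\psi,\qquad D_{n+1}(\varphi)=-\tfrac12\int_0^\varphi\sigma(\psi)G_n(\psi)\sin\psi\,d\psi .\tag{13}$$

Here $G_0=g(\theta)$. For $n\ge1$, $G_n$ is a sum of multilinear expressions in the functions $P_k-\sigma D_k$, with positive indices $k$ summing to $n$. We use this recursion to define the coefficients for all real $\varphi$.

**Counting frequencies.** Consider Fourier frequencies modulo $2K$. Each residue class is an eigenspace of the shift by $\pi/K$, so residues add under multiplication. The function $\sigma$ has residue $K$, and $\sin\varphi$ has residues $\pm1$.

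We claim that for $n\le K-1$:

- $P_n$ is even and $2\pi$-periodic, with residues in $[-n,n]$;
- $D_n$ is odd and $2\pi$-periodic, with residues in $K+[-n,n]$.

This holds for $n=0$. Suppose it holds up to some $n\le K-2$. Then $G_n$ is even and has residues in $[-n,n]$.

The first integrand in (13) is odd. Its integral is therefore even and periodic, with residues in $[-n-1,n+1]$.

The second integrand is even and has residues in $K+[-n-1,n+1]$. This set excludes zero because $n+1<K$, so the integrand has mean zero. Its integral is therefore odd and periodic, with residues in the same set. This proves the claim.

**The estimate.** A continuous, odd, $2\pi$-periodic function vanishes at $\pi$. Hence $D_n(\pi)=0$ for $n\le K-1$. Now

$$d/\eta=\pm\tfrac12\sum_j(-1)^j\tau_j\,g(z_{j-1}).$$

The $\tau_j$ are positive and sum to two, so all stages stay in the stated ball for every step size in $[0,\eta]$. By the chain rule, the right side is $C^{K-1}$ in the step size, with derivatives bounded in terms of $K$ and $L$. Its Taylor coefficients of order below $K-1$ vanish. Taylor's theorem gives $|d|\le C(K,L)\eta^K$. ∎

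## E Deriving the Lower Bound for Sparse Data

We prove Theorem 4. Let $J=2KN+1$, and let $z_i=\cos\frac{(2i-1)\pi}{2J}$ for $1\le i\le J$. Use $N$ blocks of $J$ neurons, initialized at $u=J^{-1/2}\mathbf 1$ and $v=0$. Sample $n$ has features $z_1,\dots,z_J$ on block $n$ and zero elsewhere.

Suppose a span method queries sample $n$ exactly $k=k_n$ times. By the polynomial structure in section 3, its output on block $n$ is

$$p_i=J^{-1/2}P(z_i),\qquad q_i=J^{-1/2}P(-z_i),$$

for a real polynomial $P$ of degree at most $k$. Since $f(\theta;x_n)>0$, this polynomial is nonconstant and $k\ge1$.

Put $R(z)=P(z)P(-z)-1$. The absolute changes of the neuron laws in this block sum to $\varepsilon_n=J^{-1}\sum_i|R(z_i)|$.

**Small breaking pushes the roots away.** Expand $R=\sum_{j=0}^kc_jT_{2j}$ in Chebyshev polynomials. Since $2k<J$, discrete orthogonality gives $|c_0|\le\varepsilon_n$ and $|c_j|\le2\varepsilon_n$.

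Let $\zeta=(y+y^{-1})/2$ be a complex root of $P$. Using $2T_{2j}(\zeta)=y^{2j}+y^{-2j}$, we find

$$1=|R(\zeta)|\le\varepsilon_n\sum_{j=-k}^k|y|^{2j}\le\varepsilon_n\big(|y|+|y|^{-1}\big)^{2k}=\varepsilon_n\big(|\zeta-1|+|\zeta+1|\big)^{2k}.$$

Suppose that $\varepsilon_n<(\eta/10k)^{2k}$. For $z\in[-1,1]$ we have $|\zeta-1|+|\zeta+1|\le2|\zeta-z|+2$. Hence $|\zeta-z|\ge5k/\eta-1\ge4k/\eta$. Summing over the roots gives $|P'/P|\le\eta/4$ on $[-1,1]$.

**Distant roots prevent learning.** Under this supposition $P$ has constant sign on $[-1,1]$, and $\varepsilon_n<0.01$. Therefore

$$f(\theta;x_n)=\frac1{2J}\sum_iz_i\big(1+R(z_i)\big)\sinh\log\frac{P(z_i)}{P(-z_i)}\le\frac{1+\varepsilon_n}2\sinh\frac\eta2<\frac\eta2 .$$

This contradicts the target, so $\varepsilon_n\ge(\eta/10k_n)^{2k_n}$.

**Adding up the blocks.** Write $(\eta/10k)^{2k}=e^{-h(k)}$. For real $k\ge1$ we have $h'\ge2$ and $h''=2/k\le h'^2$, so this function is convex and decreasing. Since $\sum_nk_n\le KN$, Jensen's inequality gives

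$$\sum_n\varepsilon_n\ge N(\eta/10K)^{2K}.$$

Choose $s_i\in\{\pm1\}$ to agree with the sign of the change in $u_i^2-v_i^2$. Then $\sum_n\varepsilon_n$ is the change in $\sum_is_i(u_i^2-v_i^2)$. This is the law of the rescale symmetry $(u_i,v_i)\mapsto(\alpha^{s_i}u_i,\alpha^{-s_i}v_i)$, which proves the lower bound.

**The matching method.** Update (4) gives $P(z)=B_K(\eta z)$ on each block. Its coefficients are positive and begin $1+\eta z$, so

$$f(\theta;x_n)\ge\frac\eta J\sum_iz_i^2=\frac\eta2 .$$

By (3), $\varepsilon_n\le(\kappa\eta)^{2K}\le(\pi\eta/2K)^{2K}$. Summing over the $N$ blocks completes the proof. ∎
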